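\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\a}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\JR}{J^{\mathrm{RR}}}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1:} }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.} }
\renewcommand{\thesection}{\Roman{section}}

\title{Packet Age Counts $N/d$ Times: Long-Run Freshness in\\ Multi-Source, Multi-Channel Systems with Rare Successes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A destination collects updates from $N$ sources over $d<N$ channels. Packets reach the sources in independent Bernoulli streams, each source keeps only its newest packet, and a transmission succeeds with probability $p$. A standard rule ranks the sources by $h-g$, where $h$ is the Age of Information (AoI) at the destination and $g$ is the age of the waiting packet. Singhal, Kavitha and Shankar showed that over a fixed horizon this rule is within $O(p^2)$ of optimal. We ask whether the two ages deserve equal weights in the long run.

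They do not. Fix $N$, $d$ and arrival rates in $(0,1)$, and let $p\to0$. For equal rates, ranking by $h-(N/d)g$ is within $O(p^2)$ of the minimum long-run average sum of ages, while every other fixed nonnegative weight has a gap of order $p$, with an explicit constant. For unequal rates and $d\ge2$, the same holds once both ages are centred by the mean packet age. For unequal rates and $d=1$, we obtain an $O(p^2)$ gap by adding a term that depends on the cyclic order of service. In all cases we determine the minimum, which is of order $1/p$, up to $O(p^2)$. The age-difference rule and a known approximate Whittle index both exceed it by at least order $p$. Over a horizon $T$ of order $1/p$, the weight that optimally settles a two-way near tie rises from $1$ to $N/d$ as $pT$ grows.
\end{abstract}

\section{Introduction}

Monitoring and control applications need recent information from many sources, and the sources usually outnumber the channels. Freshness is measured by the age of information (AoI), the time since the newest delivered packet was generated \cite{kaul}. When packets arrive at random, the packet waiting at a source may itself be old. The scheduler then sees two ages for each source: the age $h$ at the destination and the age $g$ of the waiting packet.

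A delivery lowers the AoI by $h-g$, so it is natural to schedule the sources with the largest differences. Singhal, Kavitha and Shankar \cite{source} study this policy, $\pi^\Delta$, with $N$ sources, $d$ channels and success probability $p$. They prove that its total cost over a finite horizon is within $O(p^2)$ of the optimum. The constant grows with the horizon, and when $p\to0$ a fixed horizon rarely contains even one delivery. This leads to our question: \emph{if successes are rare but the system runs for a long time, how many slots of age at the destination is one slot of packet age worth?}

The answer is $N/d$, for the following informal reason. Suppose two sources of similar age compete for the last channel. The loser is scheduled next, so its extra age is paid for about $1/p$ more slots. The packet of the winner stays in use for a whole round, about $N/(dp)$ slots. The age of that packet is therefore paid for $N/d$ times as long.

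\hd{Related work} Serving the oldest source is optimal on a single symmetric channel when fresh packets are generated together at all the sources \cite{kadota18,sun18}. For independent Bernoulli arrivals and single-packet buffers, Kadota and Modiano \cite{kadota19} give a randomised policy within a factor $4$ of optimal, and a Max-Weight policy. With equal weights and reliabilities the latter ranks by $h-g$, which is called the age-gain in \cite{chen}.

Jiang et al.\ \cite{jiang} treat one reliable channel. They show that round robin is optimal among arrival-independent renewal policies, and asymptotically optimal as $N\to\infty$. They also give a finite-horizon example in which the myopic rule $\pi^\Delta$ is not optimal, and conjecture that it is close to optimal in the long run. Index policies for unreliable channels with buffered arrivals are derived in \cite{sun19,tang} from a relaxation that decouples the sources.

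In contrast, we keep $N$ fixed and locate the long-run optimum up to an additive error that vanishes with $p$. We know of no earlier result of this precision for the model. It is fine enough to separate $\pi^\Delta$, and the index of \cite{sun19}, from the optimum. Our proofs start from the classical policy-improvement identity \cite{puterman}, applied to round robin. Letting the source age run on while the buffer is empty is a device from \cite{jiang}. The equation on cyclic orders in Theorem~\ref{thm:one} is in the spirit of aggregation for Markov chains with weak interactions \cite{dq}.

\hd{Contributions} For fixed $N$, $d$ and arrival rates in $(0,1)$, and $p\to0$, we prove the following.
\begin{enumerate}[(a)]
\item If $d\ge2$ or the rates are equal, an index with weight $N/d$ on the packet age has a long-run gap of $O(p^2)$. Every other fixed nonnegative weight has a gap of exact order $p$, and we compute its constant (Theorem~\ref{thm:main}).
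\item If $d=1$, the same weight and a correction depending on the cyclic order give a gap of $O(p^2)$ for arbitrary rates (Theorem~\ref{thm:one}). Together, (a) and (b) determine the optimal cost up to $O(p^2)$ in all cases.
\item The oldest-first policy, $\pi^\Delta$ and the index policy of \cite{sun19} have gaps of at least order $p$, however they break ties (Theorem~\ref{thm:nec}).
\item Over a horizon $T$ with $pT\to s$, a two-way near tie is settled optimally by an explicit weight $\alpha(s)$. It increases from the weight $1$ of \cite{source} to $N/d$ (Theorem~\ref{thm:finite}).
\end{enumerate}

\section{Problem Definition}

We use the slotted model of \cite{source}, with $1\le d<N$. In each slot a packet arrives at source $n$ with probability $q_n\in(0,1)$ and replaces any stored packet. Each channel is ON with probability $p$. All these events are independent, and the scheduler decides before it learns the channel states. A source is \emph{served} when it is scheduled on an ON channel.

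\hd{Age at the source} Let $G_n(t)$ be the time since the latest arrival at source $n$, whether or not that packet has been delivered. This process does not depend on the policy. We take it to be stationary, so that
\[
\P(G_n(t)=k)=q_n(1-q_n)^k\quad(k\ge0),\qquad \mu_n:=\E G_n(t)=(1-q_n)/q_n .
\]

\hd{Age at the destination} We have $H_n(t+1)=G_n(t)+1$ if source $n$ is served in slot $t$, and $H_n(t+1)=H_n(t)+1$ otherwise. A source is \emph{empty} exactly when $G_n=H_n$, and serving it then changes neither age. We start with $H_n(1)=G_n(0)+1$, as if every source had been served in slot $0$.

\hd{Average age} The cost of a policy $\pi$ and the optimal cost are
\[
J(\pi)=\limsup_{T\to\infty}\frac1T\,\E_\pi\sum_{t=1}^T\sum_{n=1}^N H_n(t),\qquad J^*=\inf_\pi J(\pi).
\]
The infimum is over all causal policies. They may be randomised and may depend on the history, on $p$ and on the rates.

\section{MDP Formulation}

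\noindent\textbf{States:} The state is $X=(\mathbf g,\mathbf h)$. A bar denotes centring by the mean packet age of the source, so $\bar g_n=g_n-\mu_n$ and $\bar h_n=h_n-\mu_n$.

\hd{Actions and cost} An action $\a$ is a set of exactly $d$ sources, and the cost of a slot is $\sum_n h_n$. Empty sources may be chosen. This includes the policies of \cite{source}, since an unused channel can be given to an empty source.

\hd{Service order} Alongside the state we keep a \emph{queue} $\sigma$, which lists the sources in the order of their last services, earliest first. Served sources move to the back, in uniformly random order if there are several. The subscript $[k]$ refers to the source $\sigma(k)$ in position $k$. Two actions, written as sets of positions, play a special role:
\[
\a^0=\{1,\dots,d\},\qquad \a^1=\{1,\dots,d-1,d+1\}.
\]

\hd{Round robin} The round robin (RR) policy always uses $\a^0$, so a source keeps a channel until it is served. Under RR, let $\zeta_k$ be the number of slots up to and including the next service of the source now in position $k$, and let $w_k=\E\zeta_k$. Then $w_k=1/p$ for $k\le d$, and $w_k=1+\E w_{k-\mathrm{Bin}(d,p)}$ for $k>d$. As shown in the Appendix, the cost of RR is
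\begin{equation}\label{eq:RR}
\JR=\sum_{k=1}^N w_k+\sum_{n=1}^N\mu_n=\Theta(1/p).
\end{equation}
For $d=1$ the first sum equals $N(N+1)/(2p)$.

\section{Near Optimal Policy}

Put $r=N/d$. For a weight $\alpha\ge0$, define the index
\[
I_n^\alpha=\bar h_n-\alpha\bar g_n=h_n-\alpha g_n+(\alpha-1)\mu_n .
\]
The policy $\pi^\alpha$ schedules the $d$ non-empty sources of largest index, or all of them if there are fewer than $d$. It breaks ties uniformly at random. Thus $\pi^1$ is the policy $\pi^\Delta$ with random tie-breaking. With equal rates, $\pi^0$ is oldest-first (the PI policy of \cite{source}) and $\pi^r$ ranks by $h-(N/d)g$.

For distinct sources $x,y$, let $D_{xy}$ and $D'_{xy}$ be independent copies of $\bar G_x(0)-\bar G_y(0)$. Let $(D,D')$ be $(D_{xy},D'_{xy})$ for a uniformly random ordered pair $(x,y)$. Let $\theta(z)$ equal $0$, $\frac12$ or $1$ according as $z<0$, $z=0$ or $z>0$. Define
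\begin{equation}\label{eq:kappa}
\kappa(\alpha)=\sum_{\lambda=0}^\infty\nu_\lambda\,\E\big[(rD-D'-\lambda)\,\theta(\alpha D-D'-\lambda)\big],\qquad
\nu_0=\frac{d-1}2,\quad \nu_\lambda=d\ \ (\lambda\ge1).
\end{equation}
Throughout, $N$, $d$, the rates and $\alpha$ are fixed while $p\to0$. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Suppose that $d\ge2$ or that all the rates are equal. Then, for every $\alpha\ge0$,
\[
J^*=\JR-\kappa(r)\,p+O(p^2),\qquad J(\pi^\alpha)=\JR-\kappa(\alpha)\,p+O(p^2).
\]
Moreover $\kappa(\alpha)<\kappa(r)$ for $\alpha\ne r$. Hence $J(\pi^\alpha)-J^*=O(p^2)$ if and only if $\alpha=N/d$.
\end{theorem}

\noindent\textbf{Remarks:} The policy $\pi^r$ is as easy to run as $\pi^\Delta$. It does not use $p$, and with equal rates it does not use the rate either. By \eqref{eq:RR}, its relative gap is $O(p^3)$, against $\Theta(p^2)$ for $\pi^\Delta$.

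With one channel, RR never changes the cyclic order of the queue, so the same pairs of sources keep competing. If the rates differ, the choice of these pairs can matter. Let $\omega$ be a cyclic order. Write $(x,y)\in\omega$ if $y$ directly follows $x$, and let $\omega^{xy}$ be the cyclic order with $x$ and $y$ interchanged. Consider the equations
\begin{equation}\label{eq:cyc}
\frac1N\sum_{(x,y)\in\omega}\ \sum_{\lambda=1}^\infty\E\big(ND_{xy}-D'_{xy}-\lambda+v(\omega)-v(\omega^{xy})\big)^+=\kappa^*\quad\text{for all }\omega .
\end{equation}
Given $v$, define a policy $\pi_v$ as follows. Let $x,y$ be the first two sources in the queue and let $\omega$ be its cyclic order. If neither is empty, schedule $y$ when $I^N_y-I^N_x+v(\omega)-v(\omega^{xy})>0$, and $x$ otherwise. If one of them is empty, schedule the first non-empty source in the queue (any source, if all are empty).

\begin{theorem}\label{thm:one}
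Let $d=1$, with arbitrary rates. Then \eqref{eq:cyc} has a solution $(v,\kappa^*)$, and for every solution both $J^*$ and $J(\pi_v)$ equal $\JR-\kappa^*p+O(p^2)$.
\end{theorem}

In the setting of Theorem~\ref{thm:main} we put $v\equiv0$ and $\kappa^*=\kappa(r)$. Write $\osc(v)=\max v-\min v$. The next result shows that it is costly to overrule the index $I^r$, even on one pattern of ages for each pair.

\begin{theorem}\label{thm:nec}
Let $d$ and the rates be arbitrary. For each ordered pair $(x,y)$ of distinct sources, fix integer values of $g_x,g_y\ge0$ and of $u=h_x-h_y$ for which $I^r_x-I^r_y>\osc(v)$, and fix $0<s_1<s_2$. Call a state \emph{critical for $(x,y)$} if it has these values, $ph_y\in[s_1,s_2]$, and no source is empty. There is $c>0$ such that, for all small $p$,
\[
J(\pi)\ge J^*+cp
\]
for every policy that, for each pair, never schedules $x$ without $y$ in a critical state. In particular, such a bound holds for oldest-first, for $\pi^\Delta$, and for ranking by the approximate Whittle index of \cite{sun19}, with any tie-breaking.
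\end{theorem}

Consequently the excess cost of $\pi^\Delta$ per slot is not $O(p^2)$ uniformly in the horizon. Our last result connects the two time scales. Let $\zeta$ be a sum of independent exponential variables, $N-d$ of rate $d$ and one of rate $1$, and put
\[
\alpha(s)=\frac{\E\min(\zeta,s)}{1-e^{-s}} .
\]

\begin{theorem}\label{thm:finite}
The function $\alpha$ increases from $\alpha(0+)=1$ to $\alpha(\infty)=N/d$. Let $d$ and the rates be arbitrary, and let $p\to0$ with $pT\to s\in(0,\infty)$. Consider minimising the expected cost of slots $1,\dots,T$ from an initial state in which $\mathbf g$ and $h_d-h_{d+1}$ are fixed, while $h_N$ and every $h_k-h_{k+1}$ with $k\ne d$ tend to $+\infty$. If $I_d^{\alpha(s)}\ne I_{d+1}^{\alpha(s)}$, then eventually the unique optimal first action consists of sources $1,\dots,d-1$ and whichever of $d,d+1$ has the larger index $I^{\alpha(s)}$.
\end{theorem}

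\section{Numerical Examples}

We evaluate the constants of Theorem~\ref{thm:main} when $q_n=q$ for all $n$ and $r,\alpha$ are integers. No simulation is involved. Write $\xi_\alpha=\alpha D-D'$. Before taking expectations, the sum in \eqref{eq:kappa} equals $(d\xi_\alpha-\frac12)\xi_r-\frac d2\xi_\alpha^2$ if $\xi_\alpha\ge1$, equals $\frac{d-1}4\xi_r$ if $\xi_\alpha=0$, and vanishes otherwise. The law of $(D,D')$ is symmetric under a change of sign, and $\E D^2=2(1-q)/q^2$. Hence
\begin{equation}\label{eq:closed}
\kappa(\alpha)=\frac{d(1-q)}{2q^2}\big[r^2+1-(r-\alpha)^2\big]-\frac14\E[\xi_r\sgn\xi_\alpha].
\end{equation}
Since $0\le|\xi_r|-\xi_r\sgn\xi_\alpha\le2|r-\alpha||D|$ and $\E|D|\le2(1-q)/q$, this gives
\[
J(\pi^1)-J^*=\Big[\frac{(N-d)^2(1-q)}{2dq^2}-\epsilon\Big]p+O(p^2),\qquad 0\le\epsilon\le\frac{(r-1)(1-q)}q .
\]

The table below evaluates \eqref{eq:closed} at $q=0.5$, using $\P(D=k)=\frac q{2-q}(1-q)^{|k|}$. Its last column is $(\kappa(1)-\kappa(0))/(\kappa(r)-\kappa(0))$, the limiting share of the possible improvement over oldest-first that $\pi^\Delta$ obtains.
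\begin{center}
\begin{tabular}{cc|ccc|c}
$N$&$d$&$\kappa(0)$&$\kappa(1)$&$\kappa(N/d)$&share\\ \hline
5&1&0.7&8.4&24.2&33\%\\
30&3&2.7&57.1&299.6&18\%\\
30&1&0.7&52.0&890.9&6\%
\end{tabular}
\end{center}
By \eqref{eq:closed}, this share tends to $1-(1-d/N)^2$ as $q\to0$.

\section{Conclusion}

When successes are rare, the right weight on packet age depends on how long a delivered packet stays in use. It is $1$ over horizons much shorter than $1/p$, and $N/d$ in the long run. Our results are asymptotic. The constants in $O(p^2)$ depend on $N$ and on the rates, and we do not claim that $\pi^{N/d}$ improves on $\pi^\Delta$ at moderate $p$. The proofs use the fact that three sources are rarely close in age at once. Finding the right rule when $N$ grows as $p$ falls, so that many sources compete together, is a natural next step.

\section*{Appendix}

We first fix notation, then prove the theorems, and end with the five lemmas they use. Constants $C,c>0$ and those implied by $O(\cdot)$ never depend on $p$, on the time or on the policy.

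\hd{Epochs} Assign the scheduled sources to the channels in queue order. An \emph{epoch} is a slot in which some channel is ON, which happens with probability $p_d=1-(1-p)^d$. Let $t_1<t_2<\cdots$ be the epochs, and put $t_0=0$ and $\tau_i=t_i-t_{i-1}$. Let $W_i$ list the ON channels in the order in which their sources rejoin the queue. The \emph{channel process} $(\tau_i,W_i)_{i\ge1}$ consists of independent variables. It is independent of the arrivals and is the same under all policies. We write $\sigma_i$, $\a_i$ and $G_{i,n}$ for the queue, the action and the source ages in slot $t_i$, before its services. For $i\ge1$, define
\[
(\gamma_{i,n},\tilde G_{i,n})=
\begin{cases}
(G_{i,n},\,G_{i,n})&\text{if }G_{i,n}<\tau_i,\\
(\tau_i+G^\dagger_{i,n},\ \tau_i+\gamma_{i-1,n})&\text{otherwise,}
\end{cases}
\]
where $\gamma_0=G_0$ and the $G^\dagger_{i,n}$ are new independent copies of $G_n(0)$. Three facts follow from memorylessness and the definition.
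\begin{itemize}
\item Given the channel process, the $\gamma_{i,n}$ are independent, and $\gamma_{i,n}$ and $\tilde G_{i,n}$ each have the law of $G_n(0)$.
\item The family $(\tau_l,W_l,\gamma_l)_{l\ge i}$ is independent of the history through slot $t_{i-1}$, and hence of $\sigma_i$.
\item If $\tau_i>\max_nG_{i,n}$, then $G_i=\gamma_i=\tilde G_i$. If $G_{i-1}=\gamma_{i-1}$, then $G_i=\tilde G_i$.
\end{itemize}

\hd{Regular epochs} Let $Z_l=\max_n\max(G_{l,n},\gamma_{l,n})$, and put
\[
M_i=6N+\max_n\mu_n+\max_{0\le l\le i}\big(Z_l-\sqrt{i-l}\big),\qquad L_i=KM_i,\qquad \mathcal I_i=\{i-6N,\dots,i\},
\]
where $K$ is a large constant chosen below. For $l\in\mathcal I_i$ we have $Z_l\le M_i$ and $M_l\le M_i+\sqrt{i-l}\le2M_i$.

Write $H_n=A_n+B_n$, where $A_n$ is the time since the last service of $n$ and $B_n$ is its source age at that service. The \emph{lag} at epoch $i$ measures how far the action departs from RR:
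\[
e_i=\max\{(A_x-A_y)^+:x\notin\a_i,\ y\in\a_i\}.
\]
For $i\ge8N$, put
\[
e_i^*=\max_{l\in\mathcal I_i}e_l,\qquad \Gamma_i=\sum_{l\in\mathcal I_i}\big(\one\{\tau_l\le L_i\}+|W_l|-1\big).
\]
Thus $\Gamma_i$ counts \emph{defects}, meaning short gaps and extra simultaneous services. Epoch $i$ is \emph{regular} if $e_i^*\le L_i$ and $\Gamma_i\le1$.

\hd{Proof of Theorems \ref{thm:main} and \ref{thm:one}} Lemma~\ref{lem:v} solves \eqref{eq:cyc}. We treat the two theorems together, with $v\equiv0$ for the first. We regard $v$ as a function of the queue, through its cyclic order.

\step{Step 1: reduction to epochs} Let $\Phi$ and $R$ be the quantities of Lemma~\ref{lem:id} with $m=\infty$, and let $\JR$ denote the expression in \eqref{eq:RR}. Summing that lemma over the slots gives
\[
\E\sum_{t\le T}\sum_nH_n(t)=T\JR+\sum_{t\le T}\E R(t)+\E\Phi(1)-\E\Phi(T+1).
\]
The function $\Phi$ is bounded below, and if $J(\pi)<\infty$ then $\E\Phi(T+1)$ is bounded along a subsequence. Whether slot $t$ is an epoch is independent of $R(t)$. Write $R_i=R(t_i)$ and let $n_T$ be the number of epochs up to slot $T$. Then
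\begin{equation}\label{eq:red}
\liminf_T\frac1{p_dT}\E\sum_{i\le n_T}R_i\ \le\ J(\pi)-\JR\ \le\ \limsup_T\frac1{p_dT}\E\sum_{i\le n_T}R_i .
\end{equation}
Under RR the schedule is independent of the arrivals, so $\E R(t)=0$. This proves \eqref{eq:RR}.

If $\sup_i\E\Theta_i^2<\infty$, then Cauchy--Schwarz and $n_T\sim\mathrm{Bin}(T,p_d)$ give
\begin{equation}\label{eq:count}
\Big|\E\sum_{i\le n_T}\Theta_i-\sum_{i\le p_dT}\E\Theta_i\Big|\le\Big(T\sup_i\E\Theta_i^2\cdot\E\big|n_T-\lfloor p_dT\rfloor\big|\Big)^{1/2}=o(T).
\end{equation}
The terms with $i<8N$ are integrable and do not affect these limits. From now on $i\ge8N$.

\step{Step 2: the main terms} Let $\sigma_i'$ be the queue obtained from $\sigma_{i-1}$ by using $\a^0$ at epoch $i-1$, and put
\[
\Xi_i=\sum_{k\le d}\big[\bar\gamma_{i,\sigma_i(k)}+\tilde G_{i,\sigma'_i(k)}-\gamma_{i,\sigma'_i(k)}\big].
\]
Since $\sigma_i$ is independent of $\gamma_i$, and $\sigma_i'$ is independent of $(\gamma_{i-1},\gamma_i,\tau_i)$, we have $\E\Xi_i=0$.

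Put $j=i-(N-d)$. Let $(x,y)=(x_i,y_i)$ be the last two entries of the queue obtained from $\sigma_{j-1}$ by using $\a^0$ at epochs $j-1$ and $j$. Let $G^\circ=\gamma_{j-1,x}$ if $|W_j|=1$, and $G^\circ=\gamma_{j,x}$ otherwise. Define
\begin{gather*}
\Lambda_i=\tau_j\one\{|W_j|=1\},\qquad D_i=\bar\gamma_{i,x}-\bar\gamma_{i,y},\qquad D_i'=(G^\circ-\mu_x)-(\tilde G_{j,y}-\mu_y),\\
U_i=\Lambda_i+D_i',\qquad Y_i=rD_i-U_i+v(\omega)-v(\omega^{xy}),
\end{gather*}
where $\omega$ is the cyclic order of $\sigma_{j-1}$. Given $\sigma_{j-1}$ and the channel process, $D_i$ and $D_i'$ are independent copies of $D_{xy}$. Because $\tilde G_l\le\gamma_l+\gamma_{l-1}$, we have $|\Xi_i|\le3dM_i$, $|D_i|\le2M_i$ and $|D_i'|\le3M_i$. In particular $Y_i^+\le CM_i$.

Call $i$ a \emph{near tie} if $\Lambda_i\le L_i$. Take $K\ge3+2\max(r,\alpha)+\osc(v)$. Then $Y_i<0$ and $\alpha D_i<U_i$ unless $i$ is a near tie. Define $\rho_i$ by
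\begin{equation}\label{eq:rho}
R_i+v(\sigma_{i+1})-v(\sigma_i)=r\Xi_i-Y_i^++\rho_i .
\end{equation}
By Lemma~\ref{lem:reg}, at a regular epoch
\begin{equation}\label{eq:regret}
\rho_i=Y_i^+-\one\{\a_i=\a^1\}Y_i\ge0 .
\end{equation}
By Lemma~\ref{lem:bounds}(b), at every epoch
\begin{equation}\label{eq:crude}
e_i-C_0\big(M_i+\sqrt{e_i^*}\big)\le\rho_i\le C_0(M_i+e_i^*),
\end{equation}
where $C_0$ does not depend on $K$.

\step{Step 3: lower bound for every policy} We show that large lags pay for the errors they cause. Put $\eta=1/(4(6N+1))$ and enlarge $K$ so that $C_0(K^{-1}+K^{-1/2})\le\eta/2$. Let $f_l=e_l\one\{e_l>L_l/2\}$ and $F_i=\sum_{l\in\mathcal I_i}f_l$. We claim that
\begin{equation}\label{eq:charge}
\rho_i\ge\tfrac14f_i-\tfrac\eta2F_i+\tfrac12\rho_i\one\{i\text{ regular}\}-L_i\one\{\Gamma_i\ge2\}.
\end{equation}
Suppose first that $e_i^*>L_i$. Then $F_i\ge e_i^*>1$, because $L_l\le2L_i$ on $\mathcal I_i$. Also \eqref{eq:crude} gives $\rho_i\ge e_i-\frac\eta2e_i^*$, so the claim holds. Suppose next that $e_i^*\le L_i$. Then \eqref{eq:crude} gives $\rho_i\ge e_i-L_i/4$, which proves the claim when $\Gamma_i\ge2$. When $i$ is regular, this bound and \eqref{eq:regret} give $\rho_i\ge f_i/2$, and the claim follows again.

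We have $\frac14\sum_{i\le n}f_i\ge\eta\sum_{i\le n}F_i$, up to integrable terms from the epochs before $8N$. Summing \eqref{eq:rho} and \eqref{eq:charge} therefore gives, up to an integrable error not depending on $n$,
\[
\sum_{i\le n}R_i\ge\sum_{i\le n}\Big[r\Xi_i-Y_i^++\tfrac\eta2\one\{e_i^*>L_i\}+\tfrac12\rho_i\one\{i\text{ regular}\}-L_i\one\{\Gamma_i\ge2\}\Big].
\]
Each bracket is at most $CM_i$ in absolute value. Apply \eqref{eq:red}, \eqref{eq:count}, Lemma~\ref{lem:bounds}(d) and Lemma~\ref{lem:avg}. For small $p$, the last error term in Lemma~\ref{lem:avg} uses at most half of the coefficient $\eta/2$. Hence
\begin{equation}\label{eq:LB}
J(\pi)\ge\JR-\kappa^*p-Cp^2+\liminf_n\frac1n\sum_{i\le n}\Big(\tfrac\eta4\P(e_i^*>L_i)+\tfrac12\E\big[\rho_i\one\{i\text{ regular}\}\big]\Big).
\end{equation}
The last term is nonnegative, so $J^*\ge\JR-\kappa^*p-Cp^2$.

\step{Step 4: the policies $\pi^\alpha$ and $\pi_v$} By Lemma~\ref{lem:bounds}(c), we may take $K$ so large that $e_i^*\le L_i$ always holds under these policies. Let $\pi^\alpha$ break ties by an independent random ordering of the sources in each slot. For $\pi^\alpha$, let $\chi_i$ be the indicator that either $\alpha D_i>U_i$, or $\alpha D_i=U_i$ and this ordering prefers $y_i$ to $x_i$. For $\pi_v$, let $\chi_i=\one\{Y_i>0\}$.

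At a regular epoch, Lemma~\ref{lem:reg} gives $\one\{\a_i=\a^1\}=\chi_i$. At every epoch $|\chi_iY_i|\le CM_i$, since $\chi_i=1$ only at a near tie. With Lemma~\ref{lem:bounds}(b), this yields
\[
\big|R_i+v(\sigma_{i+1})-v(\sigma_i)-r\Xi_i+\chi_iY_i\big|\le CM_i\one\{\Gamma_i\ge2\}.
\]
Now \eqref{eq:red}, \eqref{eq:count} and Lemmas~\ref{lem:bounds}(d) and~\ref{lem:avg} give the stated costs of $\pi^\alpha$ and $\pi_v$. The costs of $\pi^r$ and $\pi_v$ match Step 3, which determines $J^*$.

Finally, $\kappa(r)-\kappa(\alpha)=\sum_\lambda\nu_\lambda\E[z^+-z\,\theta(\alpha D-D'-\lambda)]$ with $z=rD-D'-\lambda$. The integrand is nonnegative, and it is positive when $\lambda$ lies strictly between $\alpha D-D'$ and $rD-D'$. If $\alpha\neq r$, this has positive probability for some $\lambda\ge1$, because each $D_{xy}$ is unbounded above and independent of $D'_{xy}$. \eop

\hd{Proof of Theorem \ref{thm:nec}} Use the values fixed for the pair $(x,y)=(x_i,y_i)$, and let $\mathcal E_i$ be the event
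\[
\Lambda_i=1,\quad G^\circ-\tilde G_{j,y}=u-1,\quad \gamma_{i,x}=g_x,\quad \gamma_{i,y}=g_y,\quad p\,(t_i-t_j+\tilde G_{j,y})\in[s_1,s_2].
\]
We have $\P(\Lambda_i=1)\sim dp$. Given $\sigma_{j-1}$ and the channel process, the four geometric variables are independent and take suitable fixed values with probability bounded below. The variable $p(t_i-t_j)$ is independent of $(\Lambda_i,x,y)$ and converges to a gamma law. So $\P(\mathcal E_i)\ge2cp$ for small $p$, and Lemma~\ref{lem:bounds}(d) gives $\P(\mathcal E_i,\,\Gamma_i\le1)\ge cp$.

On this event, either $e_i^*>L_i$ or $i$ is a regular near tie. In the second case, Lemma~\ref{lem:reg} shows that the state is critical for $(x,y)$ and that $\a^0$ schedules $x$ without $y$. Hence $\a_i=\a^1$, and $\rho_i\ge-Y_i\ge I^r_x-I^r_y-\osc(v)$, a fixed positive number. The last term of \eqref{eq:LB} is thus at least a constant times $p$. Theorems~\ref{thm:main} and~\ref{thm:one} now give the bound.

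For oldest-first and $\pi^\Delta$, take $g_x=0$, $g_y=k$ and $u=-k-1$. Both policies strictly prefer $y$, while $I^r_x-I^r_y=(r-1)k+O(1)$ exceeds $\osc(v)$ for a large fixed $k$.

In our notation, the index of \cite[eq.~(14)]{sun19} is
\[
\frac p2z_n^2+p\Big(\Delta_n-\frac12\Big)z_n,\qquad \Delta_n=\frac1p+\mu_n,\qquad z_n=\frac{(h_n-g_n)\Delta_n+g_n(g_n+1)/2}{g_n+\Delta_n},
\]
whenever $(h_n-g_n)\Delta_n/(g_n+1)\ge g_n/2+\Delta_n$. Take $g_x=k$, $g_y=0$, $u=\lceil(r+\frac12)k\rceil$ and $[s_1,s_2]=[r,r+1]$, and write $s=ph_y$. For fixed $k$ and small $p$, the condition holds for $n=x,y$, and $z_n=h_n-(1+s)g_n+O(p)$. The index of $x$ minus that of $y$ is therefore
\[
(1+s)\big(u-(1+s)k\big)+s(\mu_x-\mu_y)+O(p).
\]
For a large fixed $k$ and small $p$ this is negative throughout the interval, while $I^r_x-I^r_y=k/2+O(1)>\osc(v)$. \eop

\hd{Proof of Theorem \ref{thm:finite}} Let $\zeta'$ be the sum of the $N-d$ variables of rate $d$. Then $e^t\P(\zeta>t)=\E e^{\min(\zeta',t)}$, which increases from $1$. The number $\alpha(s)$ is the average of this function over $[0,s]$ with weight $e^{-t}$. So $\alpha$ increases from $1$, and its limit is $\E\zeta=N/d$.

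Start with the queue $(1,\dots,N)$. Let $\mathcal R(X',\sigma')$ be the minimum over policies of $\E\sum_{t=2}^TR^{T-t+1}(t)$, given the state $X'$ and the queue $\sigma'$ in slot $2$. By Lemma~\ref{lem:id}, the optimal cost with first action $\a$ is, up to a term not depending on $\a$,
\[
Q(\a)=R^T(\a)+\E[\mathcal R(X',\sigma')\mid\a].
\]
We claim that $\mathcal R=O(1/p)$ for each of the finitely many successors, and that $\mathcal R=o(1/p)$ for a successor in which all the gaps $h_{[k]}-h_{[k+1]}$ tend to infinity.

To see this, number the epochs in slots $2,\dots,T$ as $1,\dots,n$, with $t_0=2$, so that $\tau_1\ge0$. As in Step 1, $\mathcal R=p_d^{-1}\min\E\sum_{i\le n}R_i$, where $R_i$ now has horizon $m_i=T-t_i+1$. Put $M=1+\max_k\mu_k+\max_{i\le n}Z_i$. The binomial variable $n$ has bounded moments, and given the channel process each $Z_i$ has a uniform exponential tail. So $M$ is tight and $\E(nM)^2=O(1)$.

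Under any policy, $\bar H_{[k]}-\bar H_{[k+1]}\ge-CM$ at each epoch $i$. This is clear if neither source has been served since slot $2$. Otherwise the second was last served at some epoch $l$, and then $H_{[k+1]}\le t_i-t_l+M$ while $H_{[k]}\ge t_i-t_l$. Thus $R_i\ge-CM$ under every policy, and $R_i\le CM$ under RR. This gives $\mathcal R=O(1/p)$.

Now suppose all the initial gaps diverge. With probability tending to one, every $|W_i|$ equals $1$, and all the $\tau_i$ and all the initial gaps exceed $(2+2dN)M$. This event does not depend on the policy. On it, $G_i=\gamma_i$ and every $\bar H_{[k]}-\bar H_{[k+1]}$ is at least $2dNM$. Lemma~\ref{lem:id} then gives $R_i\ge r_{m_i}\sum_{k\le d}\bar\gamma_{i,\sigma_i(k)}$, with equality under RR. The right side, summed over $i\le n$, has mean zero. The complementary event contributes $o(1)$ by Cauchy--Schwarz. This proves the claim.

Compare $\a^0$ with $\a^1$. If channel $d$ is OFF, their successors coincide. If it is the only ON channel, which has probability at most $p$, all the gaps of both successors diverge. The remaining case has probability $O(p^2)$. Further, $b_T\to1-e^{-s}$, and $r_T\to\E\min(\zeta,s)$ because $p\zeta_N$ converges in law to $\zeta$. Hence
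\[
Q(\a^1)-Q(\a^0)=b_T(\bar h_d-\bar h_{d+1})-r_T(\bar g_d-\bar g_{d+1})+o(1)\ \longrightarrow\ (1-e^{-s})\big(I_d^{\alpha(s)}-I_{d+1}^{\alpha(s)}\big).
\]
For any other action, Lemma~\ref{lem:id} gives $R^T(\a)\to\infty$. Its successor differs from that of $\a^0$ with probability $O(p)$, so $Q(\a)-Q(\a^0)\to\infty$. \eop

\begin{lemma}\label{lem:id}
For $m\in\{0,1,\dots,\infty\}$ let $w_k^m=\E\min(\zeta_k,m)$, $S^m_k=\sum_{l\le k}w^m_l$ and $\Phi^m=\sum_kw_k^m\bar h_{[k]}$. For $m\ge1$ and any state, queue and action $\a$, with successor $(X',\sigma')$,
\begin{gather*}
\sum_n\bar h_n+\E\Phi^{m-1}(X',\sigma')-\Phi^m(X,\sigma)=S_N^{m-1}+R^m,\\
R^m=r_m\sum_{n\in\a}\bar g_n+\sum_{k<N}\beta_k\big(\bar h_{[k]}-\bar h_{[k+1]}\big).
\end{gather*}
Put $b_m=1-(1-p)^{m-1}$. For $\a^0$, all the $\beta_k$ vanish. For any other action, let $k_1\le d$ be the first unscheduled position and $k_2>d$ the last scheduled one. Then $b_m\le\beta_k\le dNb_m$ for $k_1\le k<k_2$, and $\beta_k=0$ otherwise. For $\a^1$, $\beta_d=b_m$. Finally, $0\le r_m\le Nb_m$, $r_m=pw_N^{m-1}+O(p)$ and $r_\infty=N/d$.
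\end{lemma}

\noindent\textbf{Proof:} Drop the superscript $m-1$. In the stochastic order, $\zeta_k$ lies between one geometric variable of parameter $p$ and a sum of $N$ of them. So $b_m\le pw_k\le Nb_m$, with $pw_k=b_m$ for $k\le d$.

The unit increase of all the ages contributes $S_N$. The served sources take the last $\mathrm{Bin}(d,p)$ positions in random order. Each $\bar g_n$ with $n\in\a$ therefore has the same coefficient,
\[
r_m=\tfrac1d\,\E\big[S_N-S_{N-\mathrm{Bin}(d,p)}\big].
\]
This gives the bounds on $r_m$ and its expansion.

Let $\beta_k$ be the sum of the coefficients of $\bar h_{[1]},\dots,\bar h_{[k]}$, and let $n_k$ of these $k$ positions be scheduled. The unserved sources among them fill the front of the new queue. Thus
\[
\beta_k=k+\E S_{k-\mathrm{Bin}(n_k,p)}-S_k^m .
\]
For $\a^0$ we have $n_k=\min(k,d)$, and conditioning each $\zeta_l$ on the first slot shows that all the coefficients vanish. Since $n_N=d$ for every action, $\beta_N=0$ always. For $m=\infty$ this says that $dr_\infty=N$. Summation by parts now gives the formula for $R^m$.

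Lowering $n_k$ by one raises $\beta_k$ by $p\,\E w_{k-\mathrm{Bin}(n_k-1,p)}$. This lies in $[b_m,Nb_m]$, and it equals $b_m$ if $k\le d$. Finally, $n_k<\min(k,d)$ exactly when $k_1\le k<k_2$. \eop

\begin{lemma}\label{lem:bounds}
In \emph{(a)} let $i\ge N+2$, and in the other parts let $i\ge8N$. The constants in \emph{(b)} and \emph{(c)} do not depend on $K$.
\begin{enumerate}[(a)]
\item A source in a position beyond $d$ at epoch $i$ was last served no earlier than slot $t_{i-N-1}-\max_{i-N\le l<i}e_l$.
\item $e_i-C(M_i+\sqrt{e_i^*})\le R_i\le C(M_i+e_i^*)$.
\item Under $\pi^\alpha$ and $\pi_v$, $e_i^*\le CM_i$.
\item $\E M_i^2\le C$, and $\E[M_i\one\{\Gamma_i\ge k\}]=O(p^k)$ for $k=1,2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} (a) Some source is served at two of the $N+1$ epochs $i-N-1,\dots,i-1$. Let $i'$ be the later of the two. Suppose a source beyond position $d$ at epoch $i$ was last served at an epoch $l<i-N-1$. Then none of the first $d+1$ sources has been served since epoch $l$, and one of them is unscheduled at $i'$. So $e_{i'}\ge t_{i-N-1}-t_l$. This inequality is trivial when $l\ge i-N-1$. It proves (a), and it also gives $i-l\le N+1+e_{i'}$.

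(b) The first sum in $R_i$ is at most $NM_i$ in absolute value. In the second, assume $\a_i\ne\a^0$ and write $\bar H=A+B-\mu$. The sequence $A_{[k]}$ is nonincreasing and $e_i=A_{[k_1]}-A_{[k_2]}$, so the terms in $A$ sum to between $e_i$ and $dNe_i$. By (a), the sources in positions $k_1,\dots,k_2$ were last served at epochs $l\ge i-N-1-2e_i^*$. The definition of $M_i$ then gives $0\le B\le Z_l\le M_i+\sqrt{2e_i^*}$ for each of them. This proves (b).

(c) Let $i\ge N+2$, and consider epoch $i$ or the epoch $i'$ from (a). Suppose an unscheduled source $x$ is ahead of the last scheduled source $y$. Either $x$ is empty, so that $A_x\le G_x$, or its index is at most that of $y$ plus $\osc(v)$. In both cases $A_x-A_y\le B_y+CM_i$.

At epoch $i'$, the source $y$ was last served at epoch $i-N-1$ or later. So $B_y\le M_i$ and $e_{i'}\le CM_i$. At epoch $i$, the source $y$ is beyond position $d$, so the proof of (a) gives $B_y\le M_i+\sqrt{e_{i'}}$. Hence $e_i\le CM_i$. Since $M_l\le2M_i$ on $\mathcal I_i$, (c) follows.

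(d) Given the channel process, each $Z_l$ has a uniform exponential tail. Since $\sum_le^{-c\sqrt l}<\infty$, a union bound gives $\P(M_i\ge z\mid\text{channel process})\le Ce^{-cz}$. Next, $\P(\tau_l\le Kz)\le dpKz$ and $\P(|W_l|>k)=O(p^k)$. So, with $Kz$ in place of $L_i$, there are at least $k$ defects with probability $O((pz)^k)$. Splitting according to $z=\lceil M_i\rceil$ bounds the expectation by $C\sum_{z\ge1}ze^{-cz}(pz)^k$. \eop

\begin{lemma}\label{lem:reg}
Let $i$ be regular. If it is not a near tie, then $\a_i=\a^0$. If it is a near tie, then $\a_i\in\{\a^0,\a^1\}$, no source is empty, and $x=x_i$, $y=y_i$ occupy positions $d,d+1$, with
\[
G_i=\gamma_i,\qquad H_y=t_i-t_j+\tilde G_{j,y},\qquad \bar H_x-\bar H_y=U_i .
\]
In both cases $R_i+v(\sigma_{i+1})-v(\sigma_i)=r\Xi_i-\one\{\a_i=\a^1\}Y_i$.
\end{lemma}

\noindent\textbf{Proof:} Call two services \emph{close} if they are at most $L_i$ slots apart. Since $\Gamma_i\le1$, at most one close pair has its later member after epoch $i-6N$. If there is one, its two services are consecutive, and the later one occurs at the epoch $l_0$ of the unique defect.

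Let $i-N-3\le l\le i$. One of $\tau_{l-N-1},\tau_{l-N-2}$ exceeds $L_i$. By Lemma~\ref{lem:bounds}(a), every source beyond position $d$ at epoch $l$ was therefore last served at epoch $l-N-2$ or later. Note that $l-N-2>i-6N$.

Suppose $\a_l\ne\a^0$. As $e_l\le L_i$, the last services of positions $k_1,\dots,k_2-1$ are all close to that of position $k_2$. Uniqueness forces $k_2=k_1+1$. We conclude that
\begin{equation}\label{eq:only}
\a_l\ne\a^0\ \Longrightarrow\ \a_l=\a^1,\ \text{positions $d,d+1$ hold the close pair, and }l-N-2\le l_0<l .
\end{equation}

Suppose now that $i-N-2\le l_0<i$. By \eqref{eq:only}, $\a^0$ is used at epochs $l_0-1$ and $l_0$. The two close services thus belong to different sources, which occupy positions $N-1,N$ at epoch $l_0+1$. The later epochs in $\mathcal I_i$ have one service each. By \eqref{eq:only}, the pair advances one place per epoch under $\a^0$, and it reaches positions $d,d+1$ at epoch $l_0+N-d$. At that epoch, either one of the two is served again or both move forward. So the close pair is in these positions only once.

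Hence $\a_i\ne\a^0$ requires $l_0=j$, which is the condition for a near tie. At a near tie, $\a^0$ is used at epochs $j-1,\dots,i-1$, the pair is $(x,y)$, and $A_x-A_y=\Lambda_i$. If $|W_j|=1$ then $\tau_{j-1}>L_i$, and otherwise $\tau_j>L_i$. Either way $B_x=G^\circ$ and $B_y=\tilde G_{j,y}$. Also $\tau_i>L_i$, so $G_i=\gamma_i$ and $H_n\ge\tau_i>G_n$ for all $n$.

It remains to prove the identity. If $\tau_i>L_i$, then $G_i=\gamma_i=\tilde G_i$. Otherwise $l_0=i$, so $G_i=\tilde G_i$, and $\sigma_i=\sigma_i'$ by \eqref{eq:only}. In both cases $\sum_{k\le d}\bar G_{i,\sigma_i(k)}=\Xi_i$. By Lemma~\ref{lem:id}, the action $\a^0$ gives $R_i=r\Xi_i$, and at a near tie $\a^1$ gives $R_i=r\Xi_i+U_i-rD_i$. When $d=1$, the action $\a^0$ preserves the cyclic order and $\a^1$ changes $\omega$ to $\omega^{xy}$. When $d\ge2$, $v\equiv0$. \eop

\begin{lemma}\label{lem:avg}
Let $(\Psi_i,\kappa)$ be $(Y_i^+,\kappa^*)$ or, in the setting of Theorem~\ref{thm:main}, $(Y_i\theta(\alpha D_i-U_i),\kappa(\alpha))$. Under every policy,
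\[
\Big|\sum_{i=8N}^n(\E\Psi_i-\kappa p)\Big|\le C\Big(1+np^2+p\sum_{i=8N}^n\P(e_i^*>L_i)\Big).
\]
\end{lemma}

\noindent\textbf{Proof:} We have $\P(\Lambda_i=\lambda)=dp(1-p)^{d\lambda-1}$ for $\lambda\ge1$, and $\P(\Lambda_i=0)=1-dp(1-p)^{d-1}/p_d$. Thus
\begin{equation}\label{eq:lam}
\P(\Lambda_i=\lambda)=\nu_\lambda p+O\big((1+\lambda)p^2\big).
\end{equation}
The variable $|\Psi_i|$ is at most $C(1+|D_i|+|D_i'|)$, and it vanishes when $\Lambda_i$ exceeds a bound of the same form. So $\psi(\sigma)=\E[\Psi_i\mid\sigma_{j-1}=\sigma]$ is $O(p)$. This function depends neither on $i$ nor on the policy.

Let $P$ be the Markov chain on queues that moves a uniformly chosen one of the first $d$ entries to the back. It is doubly stochastic and does not depend on $p$. If $d\ge2$ it is irreducible, since its first two moves generate a rotation and an adjacent transposition. If $d=1$, its classes are the cyclic orders.

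We claim that $\psi$ has mean $\kappa p+O(p^2)$ on each class. If $d\ge2$ and $\sigma_{j-1}$ is uniform, then $(x_i,y_i)$ is a uniform pair, independent of the channel process. The claim then follows from \eqref{eq:lam} and \eqref{eq:kappa}. If $d=1$ and $\sigma_{j-1}$ is uniform on the class $\omega$, then $(x_i,y_i)$ is uniform on the $N$ pairs in $\omega$. The claim then follows from \eqref{eq:lam} and \eqref{eq:cyc}, or \eqref{eq:kappa} for equal rates.

Solving the Poisson equation on each class gives $\psi=\kappa p+\varphi-P\varphi+O(p^2)$ with $\|\varphi\|_\infty=O(p)$. Since $W_l$ is independent of $\sigma_l$,
\[
\big|\E\varphi(\sigma_{l+1})-\E P\varphi(\sigma_l)\big|\le2\|\varphi\|_\infty\big(\P(\a_l\ne\a^0)+\P(|W_l|\ge2)\big).
\]
By Lemmas~\ref{lem:reg} and~\ref{lem:bounds}(d), $\P(\a_l\ne\a^0)\le\P(\Gamma_l\ge1)+\P(e_l^*>L_l)\le Cp+\P(e_l^*>L_l)$ for $l\ge8N$. Summing over $l$ and telescoping completes the proof. \eop

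\begin{lemma}\label{lem:v}
The equations \eqref{eq:cyc} have a solution.
\end{lemma}

\noindent\textbf{Proof:} Let $\mathcal H_\omega(v)$ be the left side of \eqref{eq:cyc}. It is continuous and nonnegative. It is nondecreasing in each difference $v(\omega)-v(\omega^{xy})$, and it tends to infinity when any one of them does.

Put $b=\max_\omega\mathcal H_\omega(0)$. For $\delta>0$, consider the cube $-b/\delta\le v\le0$. The function $\delta v(\omega)+\mathcal H_\omega(v)$ is nonnegative on the face $v(\omega)=0$ and nonpositive on the opposite face. By the Poincar\'e--Miranda theorem, these functions have a common zero $v_\delta$ in the cube.

Since $\mathcal H_\omega(v_\delta)\le b$, all the differences $v_\delta(\omega)-v_\delta(\omega^{xy})$ are bounded above uniformly in $\delta$. Adjacent interchanges lead from any cyclic order to any other, so $\osc(v_\delta)$ is bounded. Along a sequence $\delta\to0$, the functions $v_\delta-\min v_\delta$ converge to some $v$, and $-\delta v_\delta$ converges to a constant $\kappa^*$. This pair solves \eqref{eq:cyc}. \eop

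\end{document}
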